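# Bandit Importance Sampling with Large Pools: Oracle Selection and Minimax Rates for Concentrated Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit importance sampling (BIS) spends $N$ evaluations of an expensive density on points chosen from a pool of $M$ candidates. Its existing error bound contains a multiple of $M/(N+M)$, which is of constant order for the large pools used in practice. We prove that the Gaussian process criterion GP-UJB overcomes this penalty. It competes with an oracle that selects the heaviest candidates, with losses that do not depend on $M$. For concentrated, possibly multimodal targets at inverse temperature $\lambda$, we multiply the penalty by an exponentially small factor. With randomized lattice candidates and mixed smoothness $s$ in dimension $d$, the maximum mean discrepancy is of order $(\min\{\lambda,\log N\}^{d/2}/N)^{s+1/2}$. For analytic surrogate kernels, this holds once $N\gtrsim\log^d(e\lambda)$. The rate is minimax optimal among all adaptive randomized algorithms, including its logarithmic factor. Every non-adaptive algorithm needs order $\lambda^{d/2}$ evaluations to reach even a small constant error.

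## 1 Introduction

When each likelihood evaluation requires a large simulation or matrix factorization, the number of evaluations limits Bayesian computation. Informative data make matters worse. The posterior then occupies a few small regions at unknown locations, and a space-filling design places almost all of its points elsewhere.

Matsubara, Duncan, Cotter and Zygalakis (2025) introduced bandit importance sampling (BIS) for expensive densities. BIS keeps a pool of $M$ candidates and evaluates the target $p\propto q$ at $N$ points chosen by a selection criterion. Their main result, Theorem 1, bounds the maximum mean discrepancy (MMD) of the weighted sample $\delta_N$. For every criterion,

$$
\mathrm{MMD}(p,\delta_N)\le C_1D^*_{N+M}+C_2\frac{M}{N+M},\tag{1}
$$

where $D^*_{N+M}$ is the star discrepancy of the proposal sequence. Their proof gives $C_2=2\max q/\min q$.

This establishes consistency for fixed $M$, but it shows no gain from selection. The second term is at least $1$ whenever $M\ge N$. Yet their main experiments, which use a Gaussian process (GP) criterion called GP-UJB, succeed with $M/N$ between about 20 and 800.

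**Contribution.** We improve (1) in three steps.

1. Under the hypotheses of (1), we replace its second term by the weight of the unselected candidates. We then show that GP-UJB leaves only candidates that are light compared with an oracle's choices, whatever the pool size (Theorem 1).
2. For targets comparable to $e^{-\lambda\Phi}$, we show that GP-UJB reduces the second term to $C\frac{M-1}{K}\exp\{-c\lambda(N/K)^{2/d}\}$, where $K=M+N-1$ and the constants are independent of $\lambda$ (Theorem 2). On these targets, the constant $C_2$ in (1) grows exponentially in $\lambda$.
3. We determine the minimax error for such targets and show that BIS attains it (Theorems 3 and 4).

The resulting rates, with $\Lambda=\min\{\lambda,\log N\}$, are as follows. The smoothness assumed in (1) corresponds to $s=1$.

| Method | Error |
|---|---|
| Best non-adaptive algorithm | $\asymp\min\{1,\lambda^{d/2}/N\}^{s+1/2}$ |
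| GP-UJB, Halton candidates | $\lesssim\Lambda^{d/2}\log^d(N\lambda)/N$ |
| GP-UJB, lattice candidates | $\lesssim(\Lambda^{d/2}/N)^{s+1/2}$ |
| Any adaptive algorithm | $\gtrsim(\Lambda^{d/2}/N)^{s+1/2}$ |

**Scope.** The paper is theoretical. The dimension is fixed, and we count density evaluations but not the cost of searching the pool. The GP hyperparameters are fixed in advance, whereas Matsubara et al. refit them at each iteration. Theorems 2 and 3 use knowledge of $\lambda$, which in Bayesian inference is typically the data size. The locations and weights of the modes are unknown.

**Structure.** Section 2 recalls BIS and GP regression. Section 3 defines the targets and candidates, and Section 4 states the guarantees. Section 5 discusses earlier work, and Section 6 concludes. The supplement contains the proofs.

## 2 Background

Let $\Theta=[0,1]^d$; other hyperrectangles reduce to this one by scaling. The target is $p=q/Z$, with $q$ positive and continuous, and $g=\log q$.

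### 2.1 Bandit Importance Sampling

BIS takes a proposal density $u$ and a proposal sequence $\theta_1,\theta_2,\ldots$ in $\Theta$. The first pool is $S_1=\{\theta_1,\ldots,\theta_M\}$. Iteration $n$ selects a maximizer $\theta_n^*$ of a criterion over $S_n$, evaluates $q(\theta_n^*)$, and sets

$$
S_{n+1}=(S_n\setminus\{\theta_n^*\})\cup\{\theta_{M+n}\}.
$$

Ties are broken arbitrarily, and points are counted with multiplicity. The output $\delta_N$ is the probability measure with weights proportional to $q(\theta_n^*)/u(\theta_n^*)$ at the selected points.

Only the first $K=M+N-1$ points can be selected. We call them the *candidates*. The $M-1$ unselected candidates form the *leftover set* $\mathcal L=S_N\setminus\{\theta_N^*\}$. The star discrepancy $D_K^*$ is the supremum, over boxes anchored at the origin, of the absolute difference between the fraction of candidates in the box and its volume.

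### 2.2 GP Regression

Model $g$ by a centered GP with bounded covariance kernel $k_0$ and noise variance $\tau>0$. The evaluations are exact, so $\tau$ acts only as a regularizer. Let $m_n$ and $k_n$ be the posterior mean and covariance after $n$ evaluations, and let $\sigma_n^2(\theta)=k_n(\theta,\theta)$. GP-UJB, with its default exponential link, selects

$$
\theta_n^*\in\operatorname*{arg\,max}_{\theta\in S_n}\ \exp\{m_{n-1}(\theta)+\tfrac12\sigma_{n-1}^2(\theta)\}.
$$

Write $\mathcal H_{k_0}$ for the reproducing kernel Hilbert space of $k_0$, and $\|\cdot\|_0$ for its norm. The fit and complexity of the surrogate are measured by

$$
\beta=\inf_{f\in\mathcal H_{k_0}}\Big\{\|f\|_0^2+\|g-f\|_\infty+\frac N\tau\|g-f\|_\infty^2\Big\},
\qquad
\gamma_N=\sup_G\log\det(I+G/\tau).
$$

Here $G$ ranges over Gram matrices of $k_0$ on at most $N$ points. Both quantities are finite and independent of $M$.

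## 3 General Framework

This section describes the setting of Theorems 2–4. Theorem 1 does not require the conditions below.

**Setup:** Fix an integer $s\ge1$, a number $R\ge2$ and a kernel $k$. For $\lambda\ge1$ and $N\ge3$, put $h=\lambda^{-1/2}$ and $\Lambda=\min\{\lambda,\log N\}$. Unless stated otherwise, positive constants $a,c,C,C_0$ depend only on $d,s,R,k$.

### 3.1 Concentrated Targets

**Surrogate Condition:** One of the following holds.

- (a) For some $A\ge1$, every $f$ in the unit ball of $\mathcal H_k$ is smooth and satisfies $|\partial^\alpha f|\le A^{|\alpha|+1}\alpha!$ for all $\alpha$. In this case, put $E_\lambda=\log^d(e\lambda)$.
- (b) The unit ball of $\mathcal H_k$ is bounded in $C^\nu(\Theta)$ for an integer $\nu\ge4$ with $\nu>2d$. In this case, put $E_\lambda=\lambda^{d/\nu}$.

Gaussian kernels satisfy (a), also after adding a polynomial kernel. Sufficiently smooth Matérn kernels satisfy (b).

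**Definition 1 (Target Classes).** The class $\mathcal Q_\lambda$ consists of those $q$ for which there exist $\Phi\in\mathcal H_k$ and a set $\mathcal Z\subset[1/R,1-1/R]^d$ of at most $R$ critical points of $\Phi$ such that

$$
\|\Phi\|_{\mathcal H_k}\le R,\qquad
\|\log q+\lambda\Phi\|_\infty\le R,\qquad
\Phi-\min\Phi\ge\frac{\operatorname{dist}(\cdot,\mathcal Z)^2}{R}.
$$

The subclass $\mathcal Q_\lambda^s$ also requires continuous derivatives with

$$
\|\partial^\alpha p\|_{L_2}\le Rh^{-d/2-|\alpha|},\qquad\alpha\in\{0,\ldots,s\}^d.\tag{2}
$$

Only the potential $\Phi$ must lie in $\mathcal H_k$. The bounded remainder may be much rougher, so the surrogate need not be able to represent the target. On these classes, **we run GP-UJB with $k_0=\lambda^2k$ and $\tau=N$**.

**Remark 1 (Small-Noise Posteriors).** Let $q=\pi e^{-\lambda\Phi}$, with $\pi$ smooth and positive and $\Phi\in\mathcal H_k$ smooth. Suppose that the global minimizers of $\Phi$ are interior and have positive definite Hessians, and let $\mathcal Z$ be their set. Since $|\nabla\Phi|\lesssim\operatorname{dist}(\cdot,\mathcal Z)$, the chain rule gives

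$$
|\partial^\alpha q|\lesssim h^{-|\alpha|}\big(1+\operatorname{dist}(\cdot,\mathcal Z)/h\big)^{|\alpha|}q.\tag{3}
$$

By integration and Lemma 6 below, $q\in\mathcal Q_\lambda^s$ and $\|\partial^\alpha p\|_{L_1}\le Rh^{-|\alpha|}$ for $\alpha\in\{0,\ldots,s\}^d$, with one $R$ for all $\lambda$.

### 3.2 Proposal Density and Proposal Sequence

Our deterministic results allow any sequence, with $u$ uniform. For the optimal rate, we use the randomized Frolov lattice of Krieg and Novak (2017), in the form analyzed by Ullrich (2017).

**Definition 2 (Lattice Candidates).** For each $d$, fix a matrix $B$ with $\det B=1$ and $\inf_{y\in\mathbb Z^d\setminus\{0\}}\prod_i|(By)_i|>0$ (Frolov, 1976). Let $H$ be diagonal with independent entries uniform on $[1/2,3/2]$. Independently, let $V$ be uniform on $[0,1]^d$. For an intensity $\rho>0$, put

$$
X=\rho^{-1/d}(HB)^{-\mathsf T}(\mathbb Z^d+V).
$$

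Let $\psi$ apply to each coordinate the increasing bijection $\psi_0$ of $[0,1]$ with $\psi_0'(x)\propto e^{-1/(x(1-x))}$. The candidates are the points $\psi(x)$ for $x\in X\cap(0,1)^d$, in any order. The proposal density is given by $u(\psi(x))=1/\prod_i\psi_0'(x_i)$.

The number $K$ of lattice candidates is random. If $K>N$, we run BIS with $M=K-N+1$. Otherwise we evaluate them all, so that $\mathcal L=\emptyset$.

## 4 Convergence Guarantee

### 4.1 Metric of Convergence

Write $\mu(f)$ for the integral of $f$ under $\mu$. For a kernel $\kappa$, unrelated to the surrogate kernel, define

$$
\mathrm{MMD}(p,\mu)=\sup_{\|f\|_{\mathcal H_\kappa}\le1}|p(f)-\mu(f)|.
$$

**Kernel Condition $(s,h)$:** Every $f$ in the unit ball of $\mathcal H_\kappa$ satisfies $|f|\le1$ and has continuous derivatives with $|\partial^\alpha f|\le Rh^{-|\alpha|}$ for $\alpha\in\{0,\ldots,s\}^d$.

Condition $(1,1)$ is the property of $\kappa$ used to prove (1); see Lemmas 1 and 2 of Matsubara et al. (2025). It implies Condition $(1,h)$ for every $h\le1$. For large $R$, Condition $(s,h)$ also admits the Gaussian kernel of bandwidth $h$, which resolves the shape of each mode.

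### 4.2 Oracle Bound for Arbitrary Targets

Let $p_{(1)}\ge\cdots\ge p_{(K)}$ be the values of $p$ at the candidates. An oracle that takes the $N$ heaviest candidates leaves only values at most $p_{(N)}$.

**Theorem 1.** *Let $u$ be uniform, let $\partial^\alpha p$ be continuous for $\alpha\in\{0,1\}^d$, and let $\kappa$ satisfy Condition $(1,1)$. There is $C_1$, depending only on $p,d,R$, such that the following hold for every proposal sequence and all $M,N$.*

*(i) For every selection criterion,*

$$
\mathrm{MMD}(p,\delta_N)\le C_1D_K^*+\frac2K\sum_{\theta\in\mathcal L}p(\theta).
$$

*(ii) Use GP-UJB with any $k_0$ and $\tau$. If $v>0$ and $E:=\lfloor\gamma_N/\log(1+v/\tau)\rfloor<N$, then every $\theta\in\mathcal L$ satisfies $p(\theta)\le e^{2\beta+v}p_{(N-E)}$. Consequently,*

$$
\mathrm{MMD}(p,\delta_N)\le C_1D_K^*+2e^{2\beta+v}\,p_{(N-E)}\,\frac{M-1}{K}.
$$

Part (i) implies (1), because $\max p\le\max q/\min q$ and $D_K^*\le3D_{K+1}^*$. To interpret (ii), take a Gaussian $k_0$, a fixed $\tau$ and $g\in\mathcal H_{k_0}$. Then $\beta\le\|g\|_0^2$ and $\gamma_N=O(\log^{d+1}N)$ (Srinivas et al., 2010). Thus GP-UJB matches the oracle up to a constant factor in weight and $O(\log^{d+1}N)$ evaluations, however large the pool is.

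### 4.3 Deterministic Rate in Uniform Case

For concentrated targets, a finer count of the exploratory iterations gives an explicit replacement for (1).

**Theorem 2.** *Let $q\in\mathcal Q_\lambda$ have continuous derivatives with $\|\partial^\alpha p\|_{L_1}\le Rh^{-|\alpha|}$ for $\alpha\in\{0,1\}^d$. Let $u$ be uniform, and let $\kappa$ satisfy Condition $(1,h)$. If $N\ge C_0E_\lambda$, then for every proposal sequence and every $M$, GP-UJB satisfies*

$$
\mathrm{MMD}(p,\delta_N)\le C\lambda^{d/2}D_K^*+C\,\frac{M-1}{K}\exp\Big\{-c\lambda\Big(\frac NK\Big)^{2/d}\Big\}.
$$

The pool can therefore grow to almost $N\lambda^{d/2}$ points before the second term matters. This growth cancels the factor $\lambda^{d/2}$ in the first term, up to logarithms.

**Corollary 1.** *In Theorem 2, use the Halton sequence with $K=\max\{N,\lceil aN(\lambda/\Lambda)^{d/2}\rceil\}$, for a sufficiently small constant $a$. Then*

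$$
\mathrm{MMD}(p,\delta_N)\le C\,\frac{\Lambda^{d/2}\log^d(N\lambda)}{N}.
$$

### 4.4 Minimax Rate in Randomized Case

Once the leftover weight is far below $1/N$, BIS can benefit from candidates with a higher order of convergence.

**Theorem 3.** *Let $q\in\mathcal Q_\lambda^s$, and let $\kappa$ satisfy Condition $(s,h)$. Use lattice candidates with $\rho=aN(\lambda/\Lambda)^{d/2}$, for a sufficiently small constant $a$. If $N\ge C_0E_\lambda$, then GP-UJB satisfies*

$$
\big(\mathbb E\,\mathrm{MMD}(p,\delta_N)^2\big)^{1/2}\le C\Big(\frac{\Lambda^{d/2}}N\Big)^{s+1/2}.
$$

For the converse, an *algorithm* evaluates $q$ at no more than $N$ points, possibly at random and adaptively, and returns any probability measure $\hat p$. This includes methods that return a fitted surrogate density. It is *non-adaptive* if its evaluation points do not depend on $q$.

**Theorem 4.** *Fix a continuous, integrally strictly positive definite kernel $\kappa$. Suppose that, for some smooth positive $\varphi$, the space $\mathcal H_k$ contains $\varphi P$ for every polynomial $P$ of degree at most four. There are $R_0,c>0$, depending on $d,s,k,\kappa$, such that for all $R\ge R_0$, $\lambda\ge1$ and $N\ge3$:*

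*(i) every algorithm satisfies*

$$
\sup_{q\in\mathcal Q_\lambda^s}\mathbb E\,\mathrm{MMD}(p,\hat p)\ge c\Big(\frac{\Lambda^{d/2}}N\Big)^{s+1/2};
$$

*(ii) every non-adaptive algorithm satisfies*

$$
\sup_{q\in\mathcal Q_\lambda^s}\mathbb E\,\mathrm{MMD}(p,\hat p)\ge c\min\Big\{1,\frac{\lambda^{d/2}}N\Big\}^{s+1/2}.
$$

The assumption on $k$ holds for Matérn kernels with $\varphi=1$, and for Gaussian kernels with $\varphi=k(\cdot,0)$ (Steinwart and Christmann, 2008, Section 4.4). Part (i) matches Theorem 3. Part (ii) is matched by importance sampling on a lattice without selection, as shown in Supplement B.4.

**Remark 2 (The Criterion Matters).** Theorem 3 cannot hold for every criterion. A criterion that ignores the observations makes BIS non-adaptive, and Theorem 4(ii) then applies.

**Remark 3 (Noise Variance).** If $\|\log q+\lambda\Phi\|_\infty\le\eta\le R$, the proofs of Theorems 2 and 3 apply to every positive $\tau\in[N\eta^2/R^2,N]$. In particular, $\tau$ may be arbitrarily small when $\log q=-\lambda\Phi$.

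## 5 Related Work

BIS and GP-UJB are due to Matsubara et al. (2025), and Theorem 1(i) refines their error decomposition. They also compare the GP-UJB function with $q$ in $L_2$, but do not bound the weight that it leaves unselected. We know of no earlier bound of that kind. Lu et al. (2018) use bandits to adapt a proposal on a partition. Kim and Sanz-Alonso (2024) and Qing et al. (2026) study the accuracy of GP surrogates under sequential design. The bounds of Qing et al. concern prediction error and have constants exponential in the inverse temperature.

Dick et al. (2019) and Du and He (2025) analyze self-normalized quasi-Monte Carlo for a given target. Schillings et al. (2020) and He et al. (2024) obtain rates up to nearly $N^{-1}$ that are robust to concentration, using proposals centered at a known mode. Our bounds allow several unknown modes and count the evaluations needed to find them. Agarwal et al. (2026) treat multimodal targets by annealing with Langevin dynamics, which uses gradients. Mathé and Novak (2007) proved an advantage of adaptivity for log-concave unnormalized densities. The exponent $s+1/2$ for integration under mixed smoothness is due to Ullrich (2017), and for bounded $\lambda$, Theorem 3 is essentially a consequence of his result.

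Several proof ideas come from elsewhere. The variational form of GP-UJB is a kernel version of the reward-biased likelihood index (Kumar and Becker, 1982; Hung et al., 2020). Counting uncertain selections by a determinant follows Srinivas et al. (2010), with the finite-rank splitting of Vakili et al. (2021). The large noise variance plays a role similar to the enlarged confidence bounds of Bogunovic and Krause (2021). We also use norming sets (Jetter et al., 1999) and the random-sign lower bound of Bakhvalov (1959). The main new steps are an invariant of the replenished pool (Lemma 4) and its combination with a local count of exploration near each mode (Proposition 1).

## 6 Conclusion

With GP-UJB, a pool much larger than the evaluation budget provably reduces the error. On concentrated targets, BIS attains the minimax rate once $N\ge C_0E_\lambda$, which is polylogarithmic in $\lambda$ for analytic surrogates.

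We have not shown that this threshold on $N$ is necessary. The logarithm in Theorem 4(i) comes from perturbations in the tails of a mode, and smaller target classes may avoid it. Estimated hyperparameters and targets that concentrate along ridges are natural next cases.

---

# Supplementary Material

Supplement A collects the lemmas, and Supplement B proves the results of Section 4.

**Notations.** Let $v_n=\sigma_{n-1}^2(\theta_n^*)$. For $f\in\mathcal H_{k_0}$, define

$$
\|f\|_n^2=\|f\|_0^2+\frac1\tau\sum_{i\le n}f(\theta_i^*)^2,\qquad
J_n(f)=\|f\|_0^2+\frac1\tau\sum_{i\le n}(f-g)(\theta_i^*)^2.
$$

We use two standard facts about GP regression: $m_n$ minimizes $J_n$, and $k_n$ is the reproducing kernel for $\|\cdot\|_n$. They give

$$
J_n(f)=J_n(m_n)+\|f-m_n\|_n^2,\qquad\sigma_n(\theta)=\sup_{\|f\|_n\le1}|f(\theta)|.\tag{S1}
$$

For a weight $\omega>0$, the integration error of the full candidate set is

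$$
\mathcal E(F)=\omega\sum_{i\le K}\frac{F(\theta_i)}{u(\theta_i)}-\int_\Theta F.
$$

## A Preliminary Lemmas

### A.1 Preliminary Lemmas on Integration Error

**Lemma 1.** *Under the Kernel Condition, for every criterion and every $\omega>0$,*

$$
\mathrm{MMD}(p,\delta_N)\le\sup_{\|f\|_{\mathcal H_\kappa}\le1}|\mathcal E(fp)|+|\mathcal E(p)|+2\omega\sum_{\theta\in\mathcal L}\frac{p(\theta)}{u(\theta)}.
$$

*Proof.* Let $\mu$ put mass $\omega p/u$ at each selected point, so that $\mu=\mu(1)\delta_N$. If $|f|\le1$, then

$$
|\delta_N(f)-p(f)|\le|\mu(f)-p(f)|+|\mu(1)-1|,\qquad
|\mu(f)-p(f)|\le|\mathcal E(fp)|+\omega\sum_{\mathcal L}p/u.
$$

Apply the second inequality to $f$ and to $1$. ∎

**Lemma 2.** *Let $u=1$ and $\omega=1/K$. If $\partial^\alpha F$ is continuous for all $\alpha\in\{0,1\}^d$, then*

$$
|\mathcal E(F)|\le2^dD_K^*\sum_{\alpha\in\{0,1\}^d}\|\partial^\alpha F\|_{L_1}.
$$

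*Proof.* The Koksma–Hlawka inequality (Niederreiter, 1992) gives $|\mathcal E(F)|\le D_K^*\sum_{\alpha\ne0}V_\alpha$. Here $V_\alpha$ is the integral of $|\partial^\alpha F|$ over the face on which the coordinates with $\alpha_i=0$ equal $1$. Applying $|G(1)|\le\int_0^1(|G|+|G'|)$ in each such coordinate gives $V_\alpha\le\sum_{\alpha'\ge\alpha}\|\partial^{\alpha'}F\|_{L_1}$, with $\alpha'$ binary. ∎

### A.2 Preliminary Lemmas on GP-UJB

Define the *index*

$$
I_n(\theta)=\max_{f\in\mathcal H_{k_0}}\big\{f(\theta)-\tfrac12J_n(f)\big\}.
$$

**Lemma 3.** *At iteration $n$, GP-UJB maximizes $I_{n-1}$ over $S_n$. The index $I_n(\theta)$ is non-increasing in $n$. For $n\le N$,*

$$
g+\tfrac14\sigma_n^2-\beta\le I_n\le g+\sigma_n^2+\beta.
$$

*Proof.* By (S1),

$$
I_n=m_n-\tfrac12J_n(m_n)+\max_{x\ge0}(x\sigma_n-\tfrac12x^2)=m_n+\tfrac12\sigma_n^2-\tfrac12J_n(m_n).
$$

The last term does not depend on $\theta$, which proves the first claim. The second follows from $J_{n+1}\ge J_n$.

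Fix $f$, and put $\eta=\|g-f\|_\infty$ and $x=\|f-m_n\|_n$. By (S1),

$$
|m_n-g|\le\eta+x\sigma_n,\qquad x^2+J_n(m_n)\le\|f\|_0^2+N\eta^2/\tau.
$$

Use $x\sigma_n\le(x^2+\sigma_n^2)/2$ for the upper bound and $x\sigma_n\le x^2+\sigma_n^2/4$ for the lower bound. Then take the infimum over $f$. ∎

The next lemma covers even those candidates that enter the pool after iteration $n$.

**Lemma 4.** *For every $n\le N$ and $\theta\in\mathcal L$, we have $I_{N-1}(\theta)\le I_{n-1}(\theta_n^*)$.*

*Proof.* Put $t=I_{n-1}(\theta_n^*)$. We show by induction on $j\ge n$ that $I_{j-1}\le t$ on $S_j\setminus\{\theta_j^*\}$. The case $j=n$ is the selection rule. Suppose the claim holds for $j$. By monotonicity, $I_j\le t$ on $S_{j+1}$, except possibly at the one new point. If that point is selected, the claim holds for $j+1$. Otherwise its index is at most that of the selected old point, and hence at most $t$. Take $j=N$. ∎

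**Lemma 5.** *Consider $\ell$ iterations $n$ with $n_0<n\le N$, each satisfying $v_n\ge v$ and $\theta_n^*\in Q\subset\Theta$. Let $G$ be the Gram matrix of $k_{n_0}$ at their selected points.*

*(i) For every $t\ge\tau$, we have $\ell\log(1+v/t)\le\log\det(I+G/t)$.*

*(ii) Suppose that $\tau\le N$ and $\sigma_{n_0}^2\le\bar v$ on $Q$. Suppose also that $\sup_Q|f|\le\epsilon\|f\|_0$ on a closed subspace of $\mathcal H_{k_0}$ of codimension at most $D$. Then*

$$
\ell\log(1+v/N)\le D\log(1+\bar v)+\epsilon^2.
$$

*Proof.* (i) Order the points by selection time. Successive Schur complements give $\det(I+G/t)=\prod_n(1+\tilde v_n/t)$. Here $\tilde v_n$ is the variance at $\theta_n^*$ under the prior covariance $k_{n_0}$, given observations with noise variance $t$ at the earlier points among these $\ell$. Dropping observations or increasing their noise decreases the norm in (S1). Hence $\tilde v_n\ge v_n\ge v$.

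(ii) Split $\mathcal H_{k_0}$ into the subspace and its orthogonal complement for $\|\cdot\|_{n_0}$. This writes $G=G_0+G_1$ with both matrices positive semidefinite. We have $\operatorname{tr}G_0\le\ell\epsilon^2$, $\operatorname{rank}G_1\le D$ and $\operatorname{tr}G_1\le\ell\bar v$. Concavity of $\log\det$ and $\ell\le N$ give

$$
\log\det(I+G/N)\le\log\det(I+G_1/N)+\operatorname{tr}G_0/N\le D\log(1+\bar v)+\epsilon^2.
$$

Apply (i) with $t=N$. ∎

### A.3 Preliminary Lemma on Concentrated Targets

For $q\in\mathcal Q_\lambda$, put $\Delta=\lambda(\Phi-\min\Phi)$.

**Lemma 6.** *We have $\Delta\ge\operatorname{dist}(\cdot,\mathcal Z)^2/(Rh^2)$, $\int e^{-\Delta}\asymp h^d$ and $p\asymp h^{-d}e^{-\Delta}$.*

*Proof.* The first claim is part of Definition 1, and it gives $\int e^{-\Delta}\le Ch^d$. A global minimizer of $\Phi$ belongs to $\mathcal Z$ and is therefore critical. The second derivatives of $\Phi$ are bounded, so $\Delta\le C$ within distance $h$ of this point. Thus $\int e^{-\Delta}\ge ch^d$. The last claim follows from $|\log q+\lambda\Phi|\le R$. ∎

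## B Proofs

### B.1 Proof of Theorem 1

By the Leibniz rule, $\sum_\alpha\|\partial^\alpha(fp)\|_{L_1}$ is bounded uniformly over the unit ball of $\mathcal H_\kappa$ and $f=1$. Lemmas 1 and 2 give (i).

For (ii), apply Lemma 5(i) with $n_0=0$ and $t=\tau$. At most $E$ iterations have $v_n\ge v$. The other iterations select at least $N-E$ different candidates, so one of them has both $v_n<v$ and $p(\theta_n^*)\le p_{(N-E)}$. For this $n$ and every $\theta\in\mathcal L$, Lemmas 3 and 4 give

$$
g(\theta)-\beta\le I_{N-1}(\theta)\le I_{n-1}(\theta_n^*)\le g(\theta_n^*)+v+\beta.
$$

Exponentiate and apply (i). ∎

### B.2 Proof of Theorem 2

Call the candidates *$\Gamma$-regular* if, for every $r\ge h$:

- (R1) each axis-parallel cube in $\Theta$ of side $r$ contains at least $Kr^d/\Gamma$ candidates;
- (R2) at most $\Gamma Kr^d$ candidates lie within distance $r$ of any given $z\in\mathcal Z$.

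The following proposition is the main step for both Theorem 2 and Theorem 3. Its constants may also depend on $\Gamma$.

**Proposition 1.** *Let $q\in\mathcal Q_\lambda$, let the candidates be $\Gamma$-regular, and put $L=\lambda(N/K)^{2/d}$. If $N\ge C_0E_\lambda$, then GP-UJB satisfies*

$$
\frac1K\sum_{\theta\in\mathcal L}p(\theta)\le C\,\frac{M-1}K\,e^{-cL}.
$$

*Proof.* Choose $c_1\in(0,1]$ with $R\Gamma(2Rc_1)^{d/2}\le1/2$, and put $T=c_1L$. We first prove

$$
\Delta(\theta)\ge T-C\qquad\text{for all }\theta\in\mathcal L.\tag{S2}
$$

Since $\Delta\ge0$, we may assume $T\ge T_0$ for a large constant $T_0$. Then also $\lambda\ge T_0$. We will choose $C_0$ first and $T_0$ second. The constants in Steps 1–3 depend on neither.

**Step 1: Reduction to a count.** Taking $f=-\lambda\Phi$ in the definition of $\beta$ gives $\beta\le2R^2+R$. Put $\tilde I_n=I_n+\lambda\min\Phi$ and $b=2R^2+2R$. Lemma 3 gives

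$$
-\Delta+\tfrac14\sigma_n^2-b\le\tilde I_n\le-\Delta+\sigma_n^2+b.\tag{S3}
$$

If $\tilde I_{n-1}(\theta_n^*)\le b-T$ for some $n$, then Lemma 4 gives $\Delta\ge T-2b$ on $\mathcal L$, as required. Suppose there is no such $n$. Then (S3) gives $v_n>\Delta(\theta_n^*)-T$ for every $n$.

Candidates with $\Delta\le2T$ lie within distance $h\sqrt{2RT}$ of $\mathcal Z$. By (R2), their number is at most

$$
R\Gamma K(2RT/\lambda)^{d/2}=R\Gamma(2Rc_1)^{d/2}N\le N/2.
$$

Hence at least $N/2$ iterations have $\Delta(\theta_n^*)>2T$. Call them *exploratory*. Each satisfies

$$
v_n>T,\qquad\Delta(\theta_n^*)<2v_n.\tag{S4}
$$

We obtain a contradiction by showing that at most $3N/8$ iterations are exploratory.

**Step 2: Iterations with $v_n\ge\sqrt\lambda$.** Consider the functions whose derivatives of order less than $j$ vanish at the nodes of a grid. In case (a) of the Surrogate Condition, let every point be within $\ell_1$-distance $1/(2A)$ of a node, and take $j=\lceil\log_2(2A\lambda)\rceil$. Taylor's theorem bounds these functions by $A2^{-j}\|f\|_{\mathcal H_k}$. In case (b), take spacing $c\lambda^{-1/\nu}$ and $j=\nu$.

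In both cases, we obtain a closed subspace of codimension at most $CE_\lambda$ on which $\|f\|_\infty\le\|f\|_{\mathcal H_k}/\lambda=\|f\|_0$. Apply Lemma 5(ii) with $n_0=0$, $Q=\Theta$ and $\bar v=C\lambda^2$. The number $\ell$ of iterations with $v_n\ge\sqrt\lambda$ satisfies

$$
\ell\log(1+\sqrt\lambda/N)\le CE_\lambda\log\lambda.
$$

The function $x\mapsto x\log(1+\sqrt\lambda/x)$ is increasing, and $E_\lambda\le C\lambda^{1/2-c}$. If $T_0$ is large in terms of $C_0$, it follows that

$$
N\log(1+\sqrt\lambda/N)\ge C_0E_\lambda\log\Big(1+\frac{\sqrt\lambda}{C_0E_\lambda}\Big)\ge cC_0E_\lambda\log\lambda.
$$

Thus $\ell\le N/8$ for large $C_0$.

**Step 3: Exploratory iterations with $v_n<\sqrt\lambda$.** Group these iterations by a nearest point $z\in\mathcal Z$ and by the value $v\in\{T,2T,4T,\ldots\}$ with $v\le v_n<2v$. Fix a nonempty group. By (S4), its points lie within distance $2h\sqrt{Rv}$ of $z$. They therefore lie in the cube $Q$ with center $z$ and side

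$$
r=C_*h\sqrt v,\qquad C_*=\max\{4\sqrt R,\ 36d,\ 36d\,\Gamma^{1/d}c_1^{-1/2}\}.
$$

Since $r\le C_*\lambda^{-1/4}$, we have $Q\subset\Theta$ for large $T_0$. Since $z$ is critical, $\Delta$ varies by at most $C\lambda r^2\le Cv$ on $Q$. Together with (S4), this gives $\Delta\le Cv$ on $Q$.

Let $n$ be the first iteration of the group. For $\theta\in S_n\cap Q$, the selection rule and (S3) give

$$
\tfrac14\sigma_{n-1}^2(\theta)\le\tilde I_{n-1}(\theta_n^*)+\Delta(\theta)+b\le Cv.\tag{S5}
$$

We extend this bound from the pool to all of $Q$, so that it covers later arrivals. Divide $Q$ into $(36d)^d$ equal subcubes, each of side at least $h$. By (R1), each contains at least

$$
\frac K\Gamma\Big(\frac r{36d}\Big)^d\ge\frac N\Gamma\Big(\frac{C_*\sqrt{c_1}}{36d}\Big)^d\ge N
$$

candidates. Only $N-1$ candidates lie outside $S_n$, so every subcube meets $S_n$.

For a polynomial $P$ of degree at most three, Markov's derivative inequality gives $\sup_Q|\partial_iP|\le(18/r)\sup_Q|P|$. Hence $P$ varies by at most $\frac12\sup_Q|P|$ on each subcube, and

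$$
\sup_Q|P|\le2\max_{S_n\cap Q}|P|.
$$

Now let $\|f\|_{n-1}\le1$. Then $\|f\|_{\mathcal H_k}\le\lambda$, so on $Q$ the function $f$ differs from its cubic Taylor polynomial at $z$ by at most $C\lambda r^4\le C$. By (S1) and (S5),

$$
\sup_Q|f|\le2\max_{S_n\cap Q}|f|+C\le C\sqrt v.
$$

Thus $\sigma_{n-1}^2\le Cv$ throughout $Q$.

Apply Lemma 5(ii) with $n_0=n-1$, $\bar v=Cv$, and the subspace on which the cubic Taylor polynomial at $z$ vanishes. Here $D\le C$ and $\epsilon\le C\lambda r^4\le C$. The group therefore has at most

$$
\frac{C\log v}{\log(1+v/N)}
$$

members. There are at most $R$ groups for each $v$, and we sum over three ranges.

- For $v\le N$, each group has at most $CN\log v/v$ members. The total is at most $CN\log T/T$.
- For $N<v\le N^2$, there are at most $C\log N$ groups, each with at most $C\log N$ members.
- For $v>N^2$, there are at most $C\log\lambda$ groups, each with at most $C$ members.

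Since $N\ge C_0E_\lambda$ and $E_\lambda\ge\max\{1,c\log\lambda\}$, the sum is at most $N/4$ for large $C_0$ and $T_0$. Together with Step 2, this gives the contradiction and proves (S2).

**Step 4: Summing the leftover weight.** Lemma 6 and (S2) give $p\le Ch^{-d}e^{-T/2}e^{-\Delta/2}$ on $\mathcal L$. By (R2),

$$
\sum_{i\le K}e^{-\Delta(\theta_i)/2}\le R\Gamma K\sum_{j\ge1}(jh)^de^{-(j-1)^2/(2R)}\le CKh^d.
$$

Therefore

$$
\frac1K\sum_{\mathcal L}p\le Ce^{-T/2}\min\Big\{1,\lambda^{d/2}\frac{M-1}K\Big\}.
$$

If $M-1\ge K/2$, use the first entry of the minimum. Otherwise $N>K/2$, so $L\ge\lambda/4$ and $\lambda^{d/2}e^{-T/4}\le C$. In that case use the second entry. ∎

We can now prove Theorem 2. If $D_K^*>2^{-d-1}h^d$, the result follows from $\mathrm{MMD}\le2$. Otherwise, by inclusion–exclusion, the fraction of candidates in any box differs from its volume by at most $2^dD_K^*\le h^d/2$. The candidates are then $(2^d+1)$-regular.

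For $f$ in the unit ball of $\mathcal H_\kappa$, and for $f=1$, the Leibniz rule gives $\|\partial^\alpha(fp)\|_{L_1}\le Ch^{-|\alpha|}\le C\lambda^{d/2}$ for binary $\alpha$. Lemmas 1 and 2 and Proposition 1 complete the proof. ∎

### B.3 Proof of Corollary 1

The Halton sequence satisfies $D_K^*\le C\log^dK/K$ (Niederreiter, 1992, Theorem 3.6), so the first term of Theorem 2 has the stated order. The second term vanishes if $K=N$. If $K>N$ and $a\le1$, then $\Lambda=\log N$ and $\lambda(N/K)^{2/d}\ge(2a)^{-2/d}\log N$. For small $a$, the second term is then at most $C/N$. ∎

### B.4 Proof of Theorem 3

Let $\omega=1/(\rho\det H)$, the volume of a fundamental cell of $X$. Ullrich (2017, Theorem 1 in the arXiv version) proves that, for $F\in L_2(\mathbb R^d)$ supported in $\Theta$ with Fourier transform $\hat F$,

$$
\mathbb E\Big|\omega\sum_{x\in X}F(x)-\int F\Big|^2\le\frac C\rho\int_{\prod_i|\xi_i|\ge c\rho}|\hat F(\xi)|^2\,d\xi.
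$$

By Plancherel's identity, the right side is at most $C\rho^{-2s-1}\|\partial^{(s,\ldots,s)}F\|_{L_2}^2$.

**Integration Error.** Let $w(x)=\prod_i\psi_0'(x_i)$. For $G$ with continuous mixed derivatives up to order $s$ in each coordinate, put $F=w\cdot(G\circ\psi)$, extended by zero. The extension has the same smoothness, and its lattice error is $\mathcal E(G)$.

We have $|\psi_0^{(j)}|\le C\sqrt{\psi_0'}$ for $1\le j\le s+1$. Every term in the chain rule contains at least one such factor for each coordinate. Hence $|\partial^{(s,\ldots,s)}F|^2\le Cw\sum_\alpha|(\partial^\alpha G)\circ\psi|^2$, and a change of variables gives

$$
\mathbb E\,\mathcal E(G)^2\le C\rho^{-2s-1}\sum_{\alpha\in\{0,\ldots,s\}^d}\|\partial^\alpha G\|_{L_2}^2.\tag{S6}
$$

The space $\mathcal H_\kappa$ consists of continuous functions on $\Theta$, so it has a countable orthonormal basis $(e_j)$. Applying Parseval's identity to bounded linear functionals gives

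$$
\sup_{\|f\|_{\mathcal H_\kappa}\le1}\mathcal E(fp)^2=\sum_j\mathcal E(e_jp)^2,\qquad
\sum_j|\partial^\alpha e_j(\theta)|^2\le R^2h^{-2|\alpha|}.
$$

By the Leibniz rule and (2), $\sum_j\|\partial^\alpha(e_jp)\|_{L_2}^2\le Ch^{-d-2|\alpha|}\le Ch^{-d(2s+1)}$. Apply (S6) to each $e_jp$ and to $p$ to obtain

$$
\mathbb E\sup_{\|f\|_{\mathcal H_\kappa}\le1}\mathcal E(fp)^2+\mathbb E\,\mathcal E(p)^2\le C(\rho h^d)^{-2s-1}.\tag{S7}
$$

Since $\rho h^d=aN/\Lambda^{d/2}$, this is the square of the claimed order.

**Regularity.** For every $H$ and $V$, a fundamental cell of $X$ has diameter at most $C\rho^{-1/d}$ and volume $\omega\asymp1/\rho$. Consider a box whose sides all exceed a large multiple of $\rho^{-1/d}$. The number of points of $X$ in it is comparable to $\rho$ times its volume. For fixed $a$, taking $C_0$ large makes $\rho h^d$ as large as we wish. In particular, $K\asymp\rho$.

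The map $\psi_0$ is Lipschitz, so the preimage of a cube of side $r$ is a box with sides at least $cr$. This gives (R1). The inverse of $\psi_0$ is Lipschitz on $[1/(2R),1-1/(2R)]$. This gives (R2) for $r\le1/(2R)$, and larger $r$ are covered by taking $\Gamma\ge(2R)^d$. Thus the candidates are always $\Gamma$-regular, with $\Gamma$ independent of $a$.

**Leftover Weight.** There is nothing to bound if $K\le N$. Suppose $K>N$. Since $K\le CaN(\lambda/\Lambda)^{d/2}$, a small $a$ forces $\Lambda=\log N$ and

$$
\lambda(N/K)^{2/d}\ge ca^{-2/d}\log N.
$$

Also $\omega/u\le C/K$. For small $a$, Proposition 1 therefore gives $\omega\sum_{\mathcal L}p/u\le CN^{-s-1/2}$. Lemma 1 and (S7) complete the proof. ∎

To match Theorem 4(ii), take instead $\rho=cN$ with $c$ small, and evaluate all candidates. When $N\ge C\lambda^{d/2}$, we have $1\le K\le N$, and (S7) gives error at most $C(\lambda^{d/2}/N)^{s+1/2}$. For smaller $N$, use $\mathrm{MMD}\le2$.

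### B.5 Proof of Theorem 4

Constants in this proof depend on $d,s,k,\kappa$.

**Base Targets.** Let $z_0=(\frac14,\ldots,\frac14)$ and $z_1=(\frac34,\ldots,\frac34)$. Normalizing $\kappa(\cdot,z_0)-\kappa(\cdot,z_1)$ gives a continuous $f$ of unit norm with $f(z_0)>f(z_1)$. For $z\in[\frac58,\frac78]^d$, put

$$
\Phi_z(\theta)=\varphi(\theta)|\theta-z_0|^2|\theta-z|^2,\qquad q_z=e^{-\lambda\Phi_z}.
$$

Uniformly in $z$, the norm $\|\Phi_z\|_{\mathcal H_k}$ is bounded and $\Phi_z\asymp\operatorname{dist}(\cdot,\{z_0,z\})^2$. Call a smooth $q$ *admissible for $z$* if $|q-q_z|\le q_z/2$. Such a $q$ belongs to $\mathcal Q_\lambda$ for large $R_0$, and its normalizing constant is of order $h^d$.

An admissible target puts mass at least $c$ within distance $h$ of $z_0$. Its mass beyond any fixed distance from $\{z_0,z\}$ tends to zero uniformly as $\lambda\to\infty$. By continuity of $f$, there are therefore a small cube $\Omega$ centered at $z_1$ and constants $\lambda_0,\zeta>0$ such that

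$$
p(f)\ge\sup_\Omega f+2\zeta\tag{S8}
$$

whenever $\lambda\ge\lambda_0$ and $q$ is admissible for some $z\in\Omega$. Enlarge $\lambda_0$ so that $\Omega$ has side at least $\lambda_0^{-1/2}$.

It suffices to treat $\lambda\ge\lambda_0$. For smaller $\lambda$, the targets constructed for $\lambda_0$ belong to $\mathcal Q_\lambda^s$ after enlarging $R_0$, and the claimed rates differ only by constant factors.

**Perturbations.** Let $Q\subset\Omega$ be a cube with center $z$ and side $jh$, for an integer $j\ge1$. There is a constant $C_3$ with $q_z\ge e^{-C_3j^2}$ on $Q$. Divide $Q$ into $W=j^d$ cubes of side $h$, and cut each into $m$ equal slabs along the first coordinate.

Fix a nonzero smooth function with values in $[0,1]$ and support in $(0,1)^d$. Let $\chi_1,\ldots,\chi_{mW}$ be its rescaled copies on the slabs. For $\xi\in\{-1,1\}^{mW}$, define

$$
q_\xi=q_z+t\sum_i\xi_i\chi_i,\qquad t=\tfrac12e^{-C_3}m^{-s}W^{-1/2}.
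$$

These targets are admissible provided that

$$
t\le\tfrac12e^{-C_3j^2},\tag{S9}
$$

which always holds for $j=1$. For $\alpha\in\{0,\ldots,s\}^d$, the derivative $\partial^\alpha$ of the perturbation has $L_2$ norm at most

$$
Ct\,m^{\alpha_1}h^{-|\alpha|}(Wh^d)^{1/2}\le Ch^{d/2-|\alpha|}.
$$

The same bound holds for $q_z$ by (3). Dividing by the normalizing constant $Z_\xi\asymp h^d$ shows that $q_\xi\in\mathcal Q_\lambda^s$ under (S9).

**Unobserved Signs.** Draw $\xi$ uniformly, and condition on the algorithm's internal randomness and observations. Then $y=\hat p(f)$ is fixed. The signs of the slabs whose interiors contain no evaluation point remain independent and uniform. Suppose that at least half of the slabs are of this kind.

If $y\le\sup_\Omega f+\zeta$, then (S8) gives $|y-p_\xi(f)|\ge\zeta$. Otherwise $y-f\ge\zeta$ on $Q$, and in the identity

$$
Z_\xi\,(y-p_\xi(f))=\int(y-f)q_z+\sum_i\xi_i\,t\int(y-f)\chi_i
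$$

each sign has coefficient at least $cth^d/m$. Symmetry and Khintchine's inequality give $\mathbb E|x+\sum_ix_i\xi_i|\ge(\sum_ix_i^2/3)^{1/2}$ for all real $x$ and $x_i$. Apply this to the unobserved signs, and note that $(t/m)\sqrt{mW}\asymp m^{-s-1/2}$. In both cases, the conditional expectation satisfies

$$
\mathbb E\big[\,|y-p_\xi(f)|\ \big|\ \text{randomness, observations}\big]\ge c\,m^{-s-1/2}.\tag{S10}
$$

Since $f$ has unit norm, this also bounds the MMD from below.

**Adaptive Algorithms.** Take $z=z_1$, $j=\max\{1,\lfloor c_2\sqrt\Lambda\rfloor\}$ and $m=\lceil2N/W\rceil$, with $c_2$ small. Then $jh\le\max\{h,c_2\}$, so $Q\subset\Omega$. If $j>1$, then

$$
e^{-C_3j^2}\ge N^{-C_3c_2^2}\ge N^{-1/2}\ge(mW)^{-1/2}\ge2t,
$$

so (S9) holds. There are at least $2N$ slabs, and hence (S10) always applies. Finally, $W\asymp\Lambda^{d/2}\le CN$ gives $m\le CN/\Lambda^{d/2}$. The worst case is at least the average over $\xi$, which proves (i).

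**Non-Adaptive Algorithms.** The cube $\Omega$ contains at least $c\lambda^{d/2}$ disjoint open cubes of side $h$. The law of the evaluation points does not depend on the target. One of these cubes therefore contains at most $C_4N\lambda^{-d/2}$ evaluation points in expectation.

Take that cube as $Q$, with center $z$, and set $j=1$ and $m=\lceil4C_4N\lambda^{-d/2}\rceil$. By Markov's inequality, $Q$ contains at most $m/2$ evaluation points with probability at least $1/2$. On this event (S10) applies, which proves (ii). ∎
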